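# Instance-Optimal Bounds for Closeness Testing via Expected Fingerprints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples a label-invariant test needs to tell a given pair of discrete distributions $(p,q)$ from every pair of identical distributions. This number is the benchmark in competitive closeness testing, and earlier general bounds locate it only within a polynomial factor. We determine it within one logarithmic factor, for every pair and at every confidence level, with no dependence on the alphabet size. At constant confidence, let $N$ be the first sample size at which the expected fingerprints of $(p,q)$ and of its midpoint have constant Hellinger distance. Then $O(N)$ samples suffice and $\Omega(N/\log N)$ are necessary. Both ends of this range are attained.

## 1 Introduction

Deciding whether two samples come from the same source is a basic task in statistics, property testing and classification. In *closeness testing* (Batu et al., 2013), a tester receives independent samples of size $n$ from two distributions on a finite alphabet and answers "same" or "different". The alphabet may be far larger than $n$, and the names of its symbols carry no information. It is therefore natural to consider *symmetric* tests, whose possibly randomized output is unchanged when one permutation of the alphabet is applied to both samples.

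The worst-case complexity of this problem is known in terms of the alphabet size and the distance between the distributions. Pairs that agree in these two parameters can nevertheless differ greatly in difficulty.

**Instance-Optimal Sample Complexity.** Acharya et al. (2011, 2012) measure the difficulty of a pair by the best symmetric test designed for it. For $p\ne q$ and $\delta\in(0,1/4]$, let $n^\star(p,q,\delta)$ be the least $n$ for which some symmetric test satisfies
$$
\mathbb P_{p,q}(\text{different})\ge 1-\delta,
\qquad
\mathbb P_{u,u}(\text{different})\le\delta\quad\text{for every distribution }u.
$$
In effect, the test knows $(p,q)$ up to a relabeling.

When labels may be used, the Hellinger distance determines the sample complexity of a two-point test. Without labels, the likelihood is a permanent, and the counts of each symbol affect what can be inferred about the others. To our knowledge, no formula for $n^\star$ is known. We ask: *which property of the pair $(p,q)$ determines how hard it is to test?*

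### 1.1 Overview of Results

The *fingerprint* of two samples records, for each $x=(x_1,x_2)$, how many symbols appear $x_1$ times in the first sample and $x_2$ times in the second. Let $H_t$ be the squared Hellinger distance between its expectations under $(p,q)$ and under $(\frac{p+q}2,\frac{p+q}2)$ at sample size $t$. We show that at constant confidence,
$$
\frac{N_0}{\log N_0}\lesssim n^\star\lesssim N_0,
\qquad N_0=\min\{t\ge 2:H_t\ge 1/2\}.
$$
One additional explicit term extends the result to every $\delta$. The upper bound is achieved by a linear function of the fingerprint. We also construct pairs on which a nonlinear test saves the full logarithmic factor.

The lower bound turns testing into sequential prediction under logarithmic loss. Its main step shows that, for predicting a property of one symbol, the unlabeled counts of *all* other symbols are worth no more than logarithmically many fresh counts of that symbol.

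### 1.2 Related Work

On $k$ symbols at total variation distance $\varepsilon$, the minimax sample complexity is $\Theta(\max\{k^{2/3}\varepsilon^{-4/3},k^{1/2}\varepsilon^{-2}\})$ (Chan et al., 2014). Valiant and Valiant (2017) refine identity testing to depend on the reference distribution, and Diakonikolas and Kane (2016) give refinements of this kind for closeness testing. These bounds remain worst-case over the alternatives at distance $\varepsilon$.

The closest work is that of Acharya et al. (2011, 2012), who bound how well a test that does not know $(p,q)$ can compete with $n^\star$. Blanc et al. (2025) study the analogous benchmark for uniformity testing. They match it within polylogarithmic factors using structural results on Poisson mixtures. In their problem all symbols have the same law under the null, whereas here the null frequencies are arbitrary.

Using expected fingerprints to prove indistinguishability goes back to Valiant (2011), whose moment criterion concerns distributions with small frequencies. Valiant and Valiant (2011) show that linear functions of the fingerprint are nearly minimax optimal for a broad class of estimation problems.

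Our main step compares permutation-invariant and separable rules, a theme of compound decision theory (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024). That literature bounds additive differences in risk at a common sample size. For distribution estimation, Han et al. (2025) obtain a difference of $\tilde O(n^{-2/3})$. The signal we must control has order $1/n$, so we instead compare the two kinds of rule at different sample sizes. A related use of logarithmically many moments appears in the work of Roos (2000) and Daskalakis and Papadimitriou (2015) on sums of independent indicators.

### 1.3 Organization

Section 2 fixes notation and Section 3 states the results. Section 4 proves the characterization, and Section 5 shows that its logarithmic factor is attained. Section 6 lists remaining questions. Supporting calculations are in the appendix.

## 2 Preliminaries

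**Distributions.** We omit symbols with $p_i=q_i=0$ and write
$$
r_i=\frac{p_i+q_i}{2},\qquad b_i=\frac{p_i-q_i}{p_i+q_i},\qquad d_i=(\sqrt{p_i}-\sqrt{q_i})^2 .
$$
Since $d_i=2r_i(1-\sqrt{1-b_i^2})$, we have $r_ib_i^2\le d_i\le 2r_ib_i^2$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Poisson Sampling.** A *Poisson sample of size $t$* consists of $\mathrm{Poi}(t)$ draws from each distribution. The count vectors $X_i\in\mathbb N^2$ are then independent. Under $(p,q)$ and $(r,r)$ their laws are, respectively,
$$
f_i^t=\mathrm{Poi}(tp_i)\otimes\mathrm{Poi}(tq_i),\qquad
\bar f_i^t=\mathrm{Poi}(tr_i)\otimes\mathrm{Poi}(tr_i).
$$
Random splitting turns a Poisson sample into independent Poisson samples whose sizes sum to at most $t$. The Chernoff bound gives, for $Y\sim\mathrm{Poi}(\lambda)$,
$$
\mathbb P(|\sqrt Y-\sqrt\lambda|>u)\le 2e^{-u^2}. \tag{1}
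$$

**Expected Fingerprints.** Define
$$
g_t=\sum_i f_i^t,\qquad \bar g_t=\sum_i\bar f_i^t,\qquad
H_t=\sum_{x\in\mathbb N^2}\Big(\sqrt{g_t(x)}-\sqrt{\bar g_t(x)}\Big)^2 .
$$
Write $|x|=x_1+x_2$. Both measures give the same mass $m_t(j)$ to $\{|x|=j\}$, and $\bar g_t$ spreads this mass according to $\mathrm{Bin}(j,1/2)$. Also $\sum_{j\ge1}m_t(j)\le 2t$. We set $\ell_t=g_t/\bar g_t$, so that $\ell_t(0)=1$.

**Weighted Norms.** For a signed measure $\nu$ and a nonnegative measure $\mu$ on a countable set, let $\|\nu\|_\mu^2=\sum_x\nu(x)^2/\mu(x)$, with $0/0=0$. This quantity is jointly convex and homogeneous in $(\nu,\mu)$, hence subadditive. It is multiplicative over tensor products. It cannot increase when one Markov kernel is applied to both measures.

For weights $w_i\ge0$, numbers $y_i$ and probability laws $Q=(Q_i)$, define
$$
V(w,y;Q)=\Big\|\sum_i w_iy_iQ_i\Big\|^2_{\sum_i w_iQ_i}.
$$
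If $I\sim w$ and $O\sim Q_I$, this equals $\mathbb E[\mathbb E(y_I\mid O)^2]$. We write $w(B)=\sum_{i\in B}w_i$ and $|w|=\sum_iw_i$, and use the following facts.

- **(V1)** $\sqrt V$ is a seminorm in $y$, and $V\le\sum_iw_iy_i^2$.
- **(V2)** $V$ is homogeneous and subadditive in $w$.
- **(V3)** Applying a common Markov kernel to the $Q_i$ cannot increase $V$.
- **(V4)** If all $|y_i|\le1$, then $V(w\mathbf 1_B,y;Q)\le 2V(w,y;Q)+8w(B^c)$.

The first three follow from the properties above. The last is proved in Appendix A.1.

## 3 Sample Complexity Bounds

For $t\ge2$, define
$$
\Phi_t=H_t+\sum_i(td_i-12\log t)_+,
\qquad
N(p,q,\delta)=\min\{t\in\mathbb N:\ t\ge2,\ \Phi_t\ge\log(1/\delta)\}.
$$
The second term of $\Phi_t$ accounts for symbols whose imbalance can be detected individually.

**Theorem 1.** *For all distributions $p\ne q$ on any finite alphabet and all $\delta\in(0,1/4]$, with $N=N(p,q,\delta)$,*
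$$
c\,\frac{N}{\log N}\le n^\star(p,q,\delta)\le 32N .
$$

Example 1 below attains the upper bound. The lower bound is attained too, on pairs where linear statistics miss the available signal.

**Theorem 2.** *There is a sequence of pairs $(p,q)$ along which $N=N(p,q,1/4)\to\infty$ and*
$$
n^\star=n^\star(p,q,1/4)\le C\,\frac{N}{\log N}.
$$
*For these pairs and Poisson samples of any size $t\le c\,n^\star\log n^\star$, every statistic $S=\sum_i\psi(X_i)$ with finite variance under $(r,r)$ satisfies*
$$
|\mathbb E_{p,q}S-\mathbb E_{r,r}S|\le o(1)\sqrt{\mathrm{Var}_{r,r}S},
$$
*uniformly in $t$ and $\psi$.*

At constant confidence the second term of $\Phi_t$ can be dropped, and the result also covers classification. A *classifier* receives $n$ draws from $p$, $n$ draws from $q$, and $n$ draws from one of the two, whose source it must name. Let $n^{\rm cl}(p,q)$ be the least $n$ for which a symmetric classifier has error at most $1/8$ in both cases.

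**Corollary 3.** *Let $N_0$ be the least integer $t\ge 2$ with $H_t\ge1/2$. Then both $n^\star(p,q,1/4)$ and $n^{\rm cl}(p,q)$ lie between $cN_0/\log N_0$ and $CN_0$.*

The proof is in Appendix B. Two points about Theorem 1 are worth recording.

- The logarithm involves only the sample size, and not the alphabet size or the smallest probability.
- The lower bound uses only the null $(r,r)$. It therefore also applies to tests designed against that single null.

### 3.1 Examples

**Example 1 (Disjoint Supports).** Let $p$ and $q$ be uniform on disjoint sets of size $k$. Then
$$
H_t=2\sum_{j\ge1}m_t(j)\big(1-2^{(1-j)/2}\big),\qquad m_t(j)=2k\,\mathbb P(\mathrm{Poi}(t/k)=j).
$$
This is $\Theta(t^2/k)$ for $t\le k$, so $N=\Theta(\sqrt k)$ at constant confidence. With $c\sqrt k$ samples, a repeated symbol is unlikely under both $(p,q)$ and $(r,r)$. Hence $n^\star=\Theta(N)$.

**Example 2 (Masking).** Let each distribution spread mass $1/2$ uniformly over $k^{2/3}$ shared symbols and mass $1/2$ over $k$ symbols of its own. For $t\le k^{2/3}$, the terms with $|x|=2$ dominate $H_t$. There the private symbols create a difference of order $t^2/k$ against a background of order $t^2/k^{2/3}$. Thus $H_t=\Theta(t^2/k^{4/3})$, which reaches constant order at the familiar threshold $k^{2/3}$.

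### 3.2 Comparing to Previous Bounds

Acharya et al. (2012) give a single test that succeeds with $\tilde O((n^\star)^{3/2})$ samples on every pair. If that test needs $M$ samples on $(p,q)$, their result places $n^\star$ between roughly $M^{2/3}$ and $M$. They also show that every test chosen without knowledge of the pair needs roughly $(n^\star)^{7/6}$ samples on some pair.

Consequently, the sample complexity of any one such test misses $n^\star$ by a polynomial factor on some instances. Theorem 1 reduces the uncertainty to $O(\log n^\star)$ on every instance.

## 4 Proof of Theorem 1

We first give the test behind the upper bound. The lower bound then has three steps. A successful test yields a predictor of which distribution a fresh observation came from. With a logarithmic factor more data, this predictor can be replaced by one that reads only the counts of the observed symbol. Finally, the quality of such a predictor is controlled by $\Phi$.

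Throughout, $L=\log(1/\delta)$.

### 4.1 A Linear Test

**Lemma 4.** *For $t\ge2$ and any integer $R\ge 1$, there is a symmetric test that uses $R$ independent Poisson samples of size $t$ and has both error probabilities at most $e^{-R\Phi_t/6}$.*

**Proof.** For one sample, let $E=\prod_i\ell_t(X_i)$. Under any null $(u,u)$, given the totals $|X_i|$, the counts are independent fair binomial splits. Each factor then has conditional mean one, so $\mathbb E_{u,u}E=1$.

Under $(p,q)$, we have $\mathbb E E^{-1/2}=\prod_i\beta_i$, where $\beta_i=\mathbb E\,\ell_t(X_i)^{-1/2}$. Summing over $i$ gives
$$
\sum_i(1-\beta_i)=\sum_x\big(g_t-\sqrt{g_t\bar g_t}\big)(x)=H_t/2 .
$$
Let $\rho_i=(\sqrt{1+b_i}+\sqrt{1-b_i})/2$, so that $2r_i(1-\rho_i^2)=d_i/2$. Using $g_t\ge f_i^t$ and then Cauchy–Schwarz,
$$
\beta_i\le f_i^t(0)+\sum_{j\ge1}\sqrt{m_t(j)\,\mathbb P(|X_i|=j)}\,\rho_i^j
\le\sqrt{(1+2t)\,\mathbb E\rho_i^{2|X_i|}}
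=\sqrt{1+2t}\,e^{-td_i/4}. \tag{2}
$$
Now $\beta-1-\log\beta\ge(-\log\beta-1)_+$, and $2\log(1+2t)+4\le12\log t$ for $t\ge 2$. Therefore
$$
-\sum_i\log\beta_i\ge \frac{H_t}2+\frac14\sum_i(td_i-12\log t)_+\ge\frac{\Phi_t}4 .
$$
Multiply the values of $E$ over the $R$ samples, and answer "different" if the product is at least $e^{R\Phi_t/6}$. Markov's inequality bounds both errors. ∎

Take $t=N$ and $R=12$, so both errors are at most $\delta^2$. Since $H_t\le4t$ and $\sum_id_i\le2$, we have $L\le\Phi_N\le6N$. The test requests more than $32N$ draws from either distribution with probability at most $2e^{12(e-1)N-32N}\le\delta/2$. Answering "same" in that event proves $n^\star\le32N$.

### 4.2 From Testing to Prediction

Fix $t$ and abbreviate $f_i=f_i^t$. Let $G_i$ be the law of the unordered multiset $\{X_j:j\ne i\}$, including zero counts. Define
$$
J_t^{\rm sym}=V\big(r,b;(f_i\otimes G_i)_i\big),\qquad
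J_t^{\rm sep}=V\big(r,b;(f_i)_i\big).
$$
Both quantities measure how well the bias $b_I$ of a fresh symbol $I\sim r$ can be predicted. The first uses all counts without their labels. The second uses only $X_I$.

**Lemma 5.** *If $n=n^\star(p,q,\delta)$ and $t=32n$, then $tJ_t^{\rm sym}\ge L/10$.*

**Proof.** Generate a Poisson sample as $M\sim\mathrm{Poi}(2t)$ independent pairs $(I_u,S_u)$. Here $I_u\sim r$, and the sign $S_u\in\{\pm1\}$ indicates the source and has conditional mean $b_{I_u}$. Under $(r,r)$, the symbols have the same law and the signs are independent fair coins.

Let $\Pi$ be the partition of $\{1,\dots,M\}$ that records which symbols are equal. A symmetric test depends on the data only through $(\Pi,S)$. Let $\mathcal D$ be the KL divergence of the law of $(\Pi,S)$ under $(p,q)$ from its law under $(r,r)$.

Run the optimal test on the first $n$ draws of each sign, answering "same" if there are too few. This has power at least $\frac34(1-2e^{-4n})\ge\frac23$ and level at most $\delta$. By data processing, $\mathcal D\ge\frac23L-0.64\ge L/5$.

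A sign with mean $a$ has KL divergence at most $a^2$ from a fair sign. Reveal $\Pi$, whose law is the same under both hypotheses, and then reveal the signs in order. The chain rule and Jensen's inequality give
$$
\mathcal D\le\mathbb E\sum_{u\le M}\mathbb E[S_u\mid\Pi,S_{<u}]^2
\le\mathbb E\sum_{u\le M}\mathbb E[S_u\mid\Pi,(S_v)_{v\ne u}]^2 .
$$
Use exchangeability and $m\,\mathbb P(M=m)=2t\,\mathbb P(M=m-1)$. The right side becomes $2t$ times the corresponding squared prediction for one fresh pair $(I,S)$ appended to a Poisson sample of size $t$.

The information used in that prediction can be generated from $(X_I,\{X_j:j\ne I\})$ by ordering the observations at random. By (V3), $\mathcal D\le2tJ_t^{\rm sym}$. ∎

### 4.3 Removing an Unknown Symbol

The law $G_i$ depends on $i$ only through the absence of one observation. The next lemma expresses this absence in terms of fresh observations of symbol $i$.

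**Lemma 6.** *Let $B$ be a set of symbols. Suppose there are laws $(R_i)_{i\in B}$ and probability laws $\hat f_a$ on $\mathbb N^2$ such that, for all $i,j,j'\in B$,*
$$
\mathbb E_{A\sim R_i}\hat f_A=f_i,\qquad
\mathbb E_{A\sim R_i}\|\hat f_A-f_j\|^2_{f_{j'}}\le\tfrac14 . \tag{3}
$$
*Then for all $w$ supported on $B$, all $y$ with $|y_i|\le1$, and all integers $K\ge1$,*
$$
V(w,y;G)\le 8V\big(w,y;(R_i^{\otimes K})_i\big)+2\cdot4^{-K}|w| .
$$

**Proof.** By homogeneity, assume $|w|=1$. Multiply signed measures on multisets by taking the union of their arguments, and view each $f_j$ as a law on one-element multisets. This product is commutative and bilinear, and $G_i=\prod_{j\ne i}f_j$.

*An exact expansion.* Enumerate $B$ as $j_1,\dots,j_{|B|}$ in any order, and set
$$
U_s(i)=\prod_{l\le s}(f_{j_l}-f_i),\qquad
P_s=\prod_{j\notin\{j_1,\dots,j_{s+1}\}}f_j,\qquad
E_s(i)=U_s(i)\prod_{j\notin\{j_1,\dots,j_s,i\}}f_j .
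$$
For $0\le s<|B|$ we claim that $E_s(i)=U_s(i)P_s+E_{s+1}(i)$. There are three cases.

- If $i\in\{j_1,\dots,j_s\}$, all three terms vanish.
- If $i=j_{s+1}$, then $E_{s+1}(i)=0$ and the other two terms agree.
- Otherwise, the claim is $f_{j_{s+1}}=f_i+(f_{j_{s+1}}-f_i)$ multiplied by a common factor.

Since $E_0(i)=G_i$, setting $K'=\min\{K,|B|\}$ gives
$$
G_i=\sum_{s<K'}U_s(i)P_s+E_{K'}(i). \tag{4}
$$
This is Newton's interpolation formula for $z\mapsto1/z$ with its denominators cleared. For $i\in B$, the remainder vanishes when $|B|\le K$.

*Bounding the terms.* We measure each term relative to $G_{j_1}=f_{j_2}\cdots f_{j_{s+1}}P_s$. By data processing and multiplicativity, any signed measures $\nu_l$ on $\mathbb N^2$ satisfy
$$
\|\nu_1\cdots\nu_sP_s\|_{G_{j_1}}\le\prod_{l\le s}\|\nu_l\|_{f_{j_{l+1}}}. \tag{5}
$$
Condition (3) and Jensen's inequality give $\|f_j-f_i\|_{f_{j'}}\le1/2$. When the remainder in (4) is nonzero, we apply the argument for (5) with reference factors $f_{j_2},\dots,f_{j_K},f_i$. In all cases $\|E_{K'}(i)\|_{G_{j_1}}\le2^{-K}$.

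For $A=(A_1,\dots,A_K)\sim R_i^{\otimes K}$, the product $\hat U_s(A)=\prod_{l\le s}(f_{j_l}-\hat f_{A_l})$ has mean $U_s(i)$. By (3), (5) and independence,
$$
\mathbb E\|\hat U_s(A)P_s\|^2_{G_{j_1}}\le4^{-s}.
$$
Let $\nu=\sum_iw_iy_iR_i^{\otimes K}$ and $\mu=\sum_iw_iR_i^{\otimes K}$. The function $\hat U_s$ does not depend on $i$, so the triangle and Cauchy–Schwarz inequalities give
$$
\Big\|\sum_iw_iy_iU_s(i)P_s\Big\|_{G_{j_1}}
\le\sum_a|\nu(a)|\,\|\hat U_s(a)P_s\|_{G_{j_1}}
\le2^{-s}\|\nu\|_\mu .
$$
Summing in (4) yields $\|\sum_iw_iy_iG_i\|_{G_{j_1}}\le2\|\nu\|_\mu+2^{-K}$.

This holds for every choice of $j_1\in B$. Square it, average over $j_1\sim w$, and use convexity in the reference measure. ∎

Poisson laws with nearby means satisfy (3). The calculation is in Appendix A.2.

**Lemma 7.** *Suppose that in each of the two coordinates, the means $\lambda,\lambda'$ of any two members of $(f_i)_{i\in B}$ satisfy $0<\lambda\le2\lambda'$ and $(\lambda-\lambda')^2\le\lambda'/100$. Then (3) holds with $R_i=f_i^{200t}$.*

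The means of rare symbols need not be comparable. For them we use a direct bound, proved in Appendix A.3.

**Lemma 8.** *Suppose $w$ is supported on symbols with $tp_i,tq_i\le\varepsilon\le1/4$, and all $|y_i|\le1$. Then for every family $Q$,*
$$
V(w,y;G)\le V(w,y;Q)+64\varepsilon\max_iw_i .
$$

### 4.4 Localization

We now apply these lemmas to an arbitrary pair. Fix
$$
\gamma=1/200,\qquad \varepsilon=(14\gamma)^2,\qquad a_t=\sum_{i:\,td_i>\gamma^2}d_i .
$$

**Proposition 9.** *There is an absolute constant $C_0$ such that for $t\ge2$ and $T\ge C_0t\log t$,*
$$
J_t^{\rm sym}\le64J_T^{\rm sep}+66a_t+\frac1{20t}.
$$

**Proof.** Let $y_i=b_i\mathbf 1\{td_i\le\gamma^2\}$. Since $\sum_ir_i(b_i-y_i)^2\le a_t$, property (V1) gives
$$
J_t^{\rm sym}\le2V(r,y;f\otimes G)+2a_t,\qquad
V(r,y;f^T)\le2J_T^{\rm sep}+2a_t. \tag{6}
$$

Let $K=\lceil C\log t\rceil$ for a large constant $C$. For the unknown symbol $i$, draw an additional count $Z\sim f_i^{Kt}$ and put $z=(\sqrt{Z_1/K},\sqrt{Z_2/K})$. We reveal $O=*$ if $\max(z_1,z_2)<13\gamma$, and $O=Z$ otherwise. To these outcomes we attach the sets
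$$
B_*=\{i:tp_i,tq_i\le\varepsilon\},\qquad
B_Z=\{i:|\sqrt{tp_i}-z_1|\le\gamma,\ |\sqrt{tq_i}-z_2|\le\gamma\}.
$$
By (1), $\mathbb P_i(i\notin B_O)\le4e^{-K\gamma^2}$.

Set $w_i^{o,x}=r_i\,\mathbb P_i(O=o)f_i(x)$. Revealing $O$ cannot decrease $V$, so
$$
V(r,y;f\otimes G)\le\sum_{o,x}V(w^{o,x},y;G). \tag{7}
$$
Fix $(o,x)$, and write $w=w^{o,x}$, $\tilde w=w\mathbf 1_{B_o}$ and $Q_i=(f_i^{200t})^{\otimes K}$. We distinguish three cases.

1. If $o=*$, Lemma 8 applies to $\tilde w$.
2. If $o\ne*$ and $|z_1-z_2|>3\gamma$, every $i\in B_o$ has $td_i>\gamma^2$. Then $y$ vanishes on $B_o$ and $V(\tilde w,y;G)=0$.
3. Otherwise $z_1,z_2\ge10\gamma$. Within each coordinate, the means on $B_o$ have ratio at most $(11/9)^2$ and satisfy $(\lambda-\lambda')^2/\lambda'\le20\gamma^2$. Lemmas 6 and 7 apply to $\tilde w$.

By (V1) and (V2), $V(w,y;G)\le V(\tilde w,y;G)+w(B_o^c)$. Combining this with the three cases and (V4),
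$$
V(w,y;G)\le16V(w,y;Q)+65\,w(B_o^c)+2\cdot4^{-K}|w|+\mathbf 1\{o=*\}\,64\varepsilon\max_i\tilde w_i .
$$

We sum this over $(o,x)$. The observations $O$, $x$ and a draw from $Q_i$ can be generated together from one draw of $f_i^T$ when $T\ge202Kt$. The first terms therefore sum to at most $16V(r,y;f^T)$.

The next two terms sum to at most $260e^{-K\gamma^2}+2\cdot4^{-K}\le1/(100t)$, by the choice of $K$. The last terms sum to at most
$$
64\varepsilon\sum_x\frac\varepsilon t\cdot\frac{\varepsilon^{|x|}}{x_1!\,x_2!}
=\frac{64\varepsilon^2e^{2\varepsilon}}{t}\le\frac1{100t}.
$$
Thus (7) is at most $16V(r,y;f^T)+1/(50t)$. Substituting in (6) finishes the proof. ∎

### 4.5 Completing the Proof

It remains to relate $J^{\rm sep}$ to $\Phi$. We prove the following in Appendix A.4.

**Lemma 10.** *For all $T\ge2$, we have $TJ_{T/2}^{\rm sep}\le C(1+\Phi_T)\log T$.*

Let $t=32n^\star$ and $T=\lceil At\log t\rceil$, where $A\ge2C_0$ is a constant to be chosen. Put $\kappa=(t\log T)/T$. As $A\to\infty$, we have $\kappa\to0$ uniformly over $t\ge32$.

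Suppose $\kappa\le\gamma^2/24$. Every symbol with $td_i>\gamma^2$ then has $Td_i\ge24\log T$, so $Td_i\le2(Td_i-12\log T)$. Hence $ta_t\le2\kappa\Phi_T$. Lemma 5, Proposition 9 applied at $T/2$, and Lemma 10 now give
$$
\frac L{10}\le tJ_t^{\rm sym}\le C\kappa(1+\Phi_T)+\frac1{20}.
$$
Choose $A$ so that also $C\kappa\le1/40$. Since $L\ge1$, we obtain $1+\Phi_T\ge2L$, and so $\Phi_T\ge L$.

Therefore $N\le T\le Cn^\star\log(2n^\star)$, which implies $n^\star\ge cN/\log N$. ∎

## 5 Proof of Theorem 2

We form many well-separated groups of $m$ symbols. Within each group, the differences $p_i-q_i$ are proportional to alternating binomial coefficients. They nearly cancel in the expected fingerprint, but a product over the group detects them. All limits below are as $m\to\infty$.

**Construction.** Let $D=10^{5m}$ and $\eta=2^m/\sqrt D$. For $0\le j<m$, set
$$
\theta_j=\frac jm,\qquad v_j=\eta\,\frac{(-1)^jm^{m-1}}{j!\,(m-1-j)!}.
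$$
The finite difference identity and $m^m/m!\le e^m$ give
$$
\sum_jv_j\theta_j^s=0\quad(0\le s<m-1),\qquad
\sum_jv_j\prod_{l\ne j}\theta_l=\eta,\qquad
\sum_j|v_j|\le6^m\eta . \tag{8}
$$
Only $j=0$ contributes to the middle sum. The last bound is exponentially small in $m$.

Symbols are pairs $(a,j)$ with $1\le a\le D$. Define
$$
\mu_a=\frac{(aD)^2}2,\qquad
\lambda_{aj}=\mu_a+\theta_j\sqrt{\mu_a/2},\qquad
\tau=\sum_{a,j}\lambda_{aj},
$$
$$
\tau p_{aj}=\lambda_{aj}+v_j\sqrt{\mu_a/2},\qquad
\tau q_{aj}=\lambda_{aj}-v_j\sqrt{\mu_a/2}.
$$
For large $m$ these entries are positive, and they form distributions because $\sum_jv_j=0$. Since $D\le\tau\le mD^5$, we have $\log\tau=\Theta(m)$.

**A Nonlinear Test.** Take a Poisson sample of size $\tau$. Assign each symbol to the group given by the integer nearest to $\sqrt{|X_i|}/D$. Answer "same" unless each of the groups $1,\dots,D$ receives exactly $m$ symbols. For a symbol $i$ in group $a$, let
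$$
U_i=\frac{|X_i|-2\mu_a}{\sqrt{2\mu_a}},\qquad W_i=\frac{X_{i,1}-X_{i,2}}{\sqrt{2\mu_a}} .
$$
With $i$ and $l$ ranging over group $a$, define
$$
S=\sum_a\sum_iW_i\prod_{l\ne i}U_l,\qquad
\Sigma=\sum_a\sum_i\frac{|X_i|}{2\mu_a}\prod_{l\ne i}U_l^2 .
$$
Answer "different" if $S>3\sqrt\Sigma$. This test is symmetric.

Under any null, given the totals, $S$ has mean zero and variance $\Sigma$. The level is therefore at most $1/9$.

Under $(p,q)$, we have $\sqrt{2\lambda_{aj}}\in[aD,aD+1/2]$. By (1), all symbols are assigned to their true groups with probability $1-o(1)$, so it suffices to analyze $S$ and $\Sigma$ computed with the true groups. Then $\mathbb EU_{aj}=\theta_j$ and $\mathbb EW_{aj}=v_j$, and both second moments are at most $3$. Independence across symbols and (8) give
$$
\mathbb ES=D\eta,\qquad \mathrm{Var}\,S\le Dm^23^m,\qquad \mathbb E\Sigma\le Dm3^m .
$$
Since $(\mathbb ES)^2=D4^m$, the inequalities of Chebyshev and Markov show that the power tends to one. Truncating the Poisson sample gives $n^\star\le3\tau$ for large $m$.

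**The Expected Fingerprints.** Let $t=K\tau$ with $0<K\le m/1000$. We use the identity
$$
\sum_x\frac{\mathrm{Poi}(\alpha)(x)\,\mathrm{Poi}(\beta)(x)}{\mathrm{Poi}(\mu)(x)}=e^{(\alpha-\mu)(\beta-\mu)/\mu}. \tag{9}
$$
Since $\bar f^t_{a0}=\mathrm{Poi}(K\mu_a)^{\otimes2}$, subadditivity and (9) give
$$
\|g_t-\bar g_t\|^2_{\bar g_t}
\le\sum_a\Big\|\sum_j(f^t_{aj}-\bar f^t_{aj})\Big\|^2_{\bar f^t_{a0}}
=D\sum_{j,l}e^{K\theta_j\theta_l}\big(e^{Kv_jv_l}-1\big).
$$
For large $m$ we have $Kv_j^2\le1$. Using $e^u-1\le u+u^2$ on $[-1,1]$, the right side is at most
$$
DK\sum_{s\ge0}\frac{K^s}{s!}\Big(\sum_jv_j\theta_j^s\Big)^2+DK^2e^K\Big(\sum_jv_j^2\Big)^2 .
$$
By (8), only $s\ge m-1$ contributes to the first sum. For large $m$,
$$
\sum_{s\ge m-1}\frac{K^s}{s!}\le\Big(\frac{eK}{m-1}\Big)^{m-1}\le300^{1-m}.
$$
Substituting the values of $D$ and $\eta$, we conclude that
$$
H_t\le\|g_t-\bar g_t\|^2_{\bar g_t}
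\le m\,144^m\,300^{1-m}+m^2\Big(\frac{16\cdot6^4\,e}{10^5}\Big)^m=o(1). \tag{10}
$$
Also $td_{aj}\le2tr_{aj}b_{aj}^2\le Kv_j^2\le1$, so the second term of $\Phi_t$ vanishes. Hence $N\ge m\tau/1000$. Together with $n^\star\le3\tau$ and $\log\tau=\Theta(m)$, this proves the first claim.

For the second claim, note that $cn^\star\log n^\star\le m\tau/1000$ for a small $c$, so (10) applies. Let $\tilde\psi$ be $\psi$ minus its $\bar g_t$-average on each set $\{|x|=j\}$. Since $g_t$ and $\bar g_t$ give these sets equal mass,
$$
\Big|\sum_x(g_t-\bar g_t)\psi\Big|=\Big|\sum_x(g_t-\bar g_t)\tilde\psi\Big|
\le\|g_t-\bar g_t\|_{\bar g_t}\Big(\sum_x\bar g_t\tilde\psi^2\Big)^{1/2}.
$$
The last sum is the expected conditional variance of $\sum_i\psi(X_i)$ given the totals under $(r,r)$. It is at most the variance, which proves the claim. ∎

## 6 Discussion

The expected fingerprint determines the difficulty of every closeness testing instance up to a logarithmic factor, and Theorem 2 shows that our formula can be off by this factor. We do not obtain a formula accurate to constants. The construction in Section 5 suggests that such a formula should include interactions among up to $\log n^\star$ symbols of similar frequency.

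Our proof also uses equal sample sizes. When one sample is much shorter, a symbol may be common in one coordinate and rare in the other, and Lemmas 7 and 8 would have to be combined within a single group.

## A Additional Details for Proof of Theorem 1

### A.1 Proof of (V4)

Let $\mu_B=\sum_{i\in B}w_iQ_i$, and let $\hat y=\sum_iw_iy_iQ_i/\sum_iw_iQ_i$ pointwise, so that $|\hat y|\le1$. Then $\sum_{i\in B}w_iy_iQ_i=\hat y\mu_B+e$, where
$$
e=\sum_{i\in B}w_i(y_i-\hat y)Q_i=\sum_{i\notin B}w_i(\hat y-y_i)Q_i .
$$
Thus $|e|\le2\mu_B$ and $|e|\le2\mu_{B^c}$, which gives $\|e\|^2_{\mu_B}\le4w(B^c)$. Also $\|\hat y\mu_B\|_{\mu_B}^2\le V(w,y;Q)$. The triangle inequality completes the proof. ∎

### A.2 Proof of Lemma 7

Let $\theta=1/200$ and $\hat f_a=\mathrm{Bin}(a_1,\theta)\otimes\mathrm{Bin}(a_2,\theta)$. Poisson thinning gives unbiasedness.

Consider one coordinate, with true mean $\lambda$ and reference mean $\lambda'$. Put $\rho=\theta\lambda/\lambda'\le1/100$. Two conditionally independent thinnings of $A\sim\mathrm{Poi}(\lambda/\theta)$ have the joint law of $(Y+Y',Y+Y'')$, where $Y\sim\mathrm{Poi}(\theta\lambda)$ and $Y',Y''\sim\mathrm{Poi}((1-\theta)\lambda)$ are independent. Hence
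$$
\begin{aligned}
\mathbb E\|\mathrm{Bin}(A,\theta)\|^2_{\mathrm{Poi}(\lambda')}
&=e^{\lambda'-(2-\theta)\lambda}\sum_{s\ge0}\frac1{s!}\Big(\frac{(1-\theta)^2\lambda^2}{\lambda'}\Big)^s\sum_{l\ge0}\binom{l+s}{s}\rho^l\\
&=\frac1{1-\rho}\exp\Big(\frac{(\lambda-\lambda')^2}{\lambda'(1-\rho)}\Big).
\end{aligned}
$$
Multiplying over the two coordinates gives
$$
\mathbb E\|\hat f_A-f_{j'}\|^2_{f_{j'}}\le0.99^{-2}e^{2/99}-1\le\tfrac1{16}.
$$
By (9), $\|f_j-f_{j'}\|^2_{f_{j'}}\le e^{2/100}-1\le\frac1{16}$. Twice the sum of these bounds is $1/4$, which proves (3). ∎

### A.3 Proof of Lemma 8

Let $P$ be the law of the labeled counts $(X_j)_j$. We obtain $G_i$ from $P(\,\cdot\mid X_i=0)$ by forgetting the labels and deleting one zero. This map does not depend on $i$.

The conditional law has density $\xi_i=\mathbf 1\{X_i=0\}/f_i(0)$ with respect to $P$. Under $P$, the $\xi_i$ are independent with mean one. On the support of $w$, their variances are at most $e^{2\varepsilon}-1\le4\varepsilon$.

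Assume $W=|w|>0$, and set
$$
\bar y=\sum_iw_iy_i/W,\qquad S=\sum_iw_i\xi_i,\qquad Y=\sum_iw_i(y_i-\bar y)\xi_i .
$$
Since $\mathbb EY=0$, property (V3) gives
$$
V(w,y;G)\le\mathbb E\frac{(\bar yS+Y)^2}{S}=\bar y^2W+\mathbb E\frac{Y^2}S .
$$
The first term is at most $V(w,y;Q)$, again by (V3).

For the second term, $|Y|\le2S$, $\mathbb EY^2\le16\varepsilon\sum_iw_i^2$ and $\mathrm{Var}\,S\le4\varepsilon\sum_iw_i^2$. Splitting at $S=W/2$ and applying Chebyshev's inequality,
$$
\mathbb E\frac{Y^2}S\le\frac{2\,\mathbb EY^2}{W}+2W\,\mathbb P(S<W/2)
\le\frac{64\varepsilon\sum_iw_i^2}{W}\le64\varepsilon\max_iw_i . \qquad∎
$$

### A.4 Proof of Lemma 10

We compare both sides with $\mathcal K=\sum_xg_T(x)\log\ell_T(x)$.

**Lower Bound on $\mathcal K$.** Split the sample into two halves. Symbol $i$ produces two strings of signs $(\sigma,\sigma')$, with independent $\mathrm{Poi}(Tr_i)$ lengths and independent entries of mean $b_i$. Let $\Gamma$ be the sum of these laws over $i$, and define $\bar\Gamma$ in the same way with fair signs.

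The law of the strings given their combined counts does not depend on $i$ or on the hypothesis. Thus $\mathcal K=\sum\Gamma\log(\Gamma/\bar\Gamma)$. The two measures have the same marginal on the lengths, and under $\bar\Gamma$ the signs are fair given the lengths.

Condition on $\sigma$, with counts $x$, and on the length $j$ of $\sigma'$. Put $w_i^{x,j}=f_i^{T/2}(x)\,\mathrm{Poi}(Tr_i)(j)$. The divergence of $\sigma'$ from a product law is at least the sum of its marginal divergences. The chain rule and Pinsker's inequality therefore give
$$
\mathcal K\ge\sum_{x,j}\frac j2\,\frac{(\sum_iw_i^{x,j}b_i)^2}{\sum_iw_i^{x,j}}
\ge\frac T2\sum_x\frac{(\sum_ir_ib_if_i^{T/2}(x))^2}{\sum_ir_if_i^{T/2}(x)}
=\frac T2J^{\rm sep}_{T/2}.
$$
The second inequality is Cauchy–Schwarz over $j$, using $\sum_jj\,\mathrm{Poi}(Tr_i)(j)=Tr_i$.

**Upper Bound on $\mathcal K$.** We truncate the likelihood ratio, as in the comparison of KL and Hellinger distances by Wong and Shen (1995). Applying $\log u\le u-1$ at $u=\sqrt z$, separately for $z\le1$ and $z\ge1$, gives
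$$
z\log z-z+1\le\big(3+(\log z)_+\big)(\sqrt z-1)^2 .
$$
Let $\Lambda=49\log T$. Since $(\sqrt z-1)^2\le z$ for $z\ge1$,
$$
\mathcal K\le(3+\Lambda)H_T+\sum_xg_T(\log\ell_T-\Lambda)_+ .
$$
The function $(u,v)\mapsto u(\log(u/v)-\Lambda)_+$ is convex and homogeneous, hence subadditive. With $L_i=f_i^T/\bar f_i^T$, the last sum is thus at most $\sum_i\mathbb E_{f_i^T}(\log L_i-\Lambda)_+$. By (9),
$$
\mathbb E_{f_i^T}L_i=e^{2Tr_ib_i^2}\le e^{2Td_i}.
$$

If $Td_i\le24\log T$, the $i$-th term is at most
$$
e^{-\Lambda}\,\mathbb E\big[L_i\mathbf 1\{X_i\ne0\}\big]
=e^{-\Lambda}\big(e^{2Tr_ib_i^2}-e^{-2Tr_i}\big)
\le T^{-49}\,T^{48}\cdot4Tr_i=4r_i .
$$
Otherwise, by Jensen's inequality, it is at most
$$
\log(1+\mathbb EL_i)\le1+2Td_i\le6(Td_i-12\log T).
$$
Summing over $i$ gives $\mathcal K\le C(1+\Phi_T)\log T$. ∎

## B Proof of Corollary 3

**Testing.** Apply Lemma 4 with $t=N_0$ and $R=36$, and stop after $100N_0$ draws from each distribution. This shows
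$$
n^\star(p,q,1/4)\le n^\star(p,q,1/8)\le100N_0 .
$$

For the other direction, suppose $\Phi_t\ge\log4$. Either $H_t=\Phi_t$, or some symbol has $td_i>12\log t$. In the second case, (2) gives $\beta_i\le\sqrt5/8$, and so
$$
H_t\ge\mathbb E_{f_i^t}\big(1-\ell_t^{-1/2}\big)^2\ge(1-\beta_i)^2\ge\tfrac12 .
$$
Hence $N_0\le N(p,q,1/4)$, and Theorem 1 gives $n^\star(p,q,1/4)\ge cN_0/\log N_0$.

**Classification.** We use the standard reductions between the two tasks (cf. Acharya et al., 2012). Running a closeness test on the first training sample and the unlabeled sample gives $n^{\rm cl}\le n^\star(p,q,1/8)$.

Conversely, split two samples into halves $(X,X')$ and $(Y,Y')$. Run the classifier independently on $(X,Y,X')$ and $(X,Y,Y')$. Answer "different" if it assigns $X'$ to the first source and $Y'$ to the second.

Under $(p,q)$, this happens with probability at least $3/4$. Under a null, given $(X,Y)$, the two outputs are independent and identically distributed, so it happens with probability at most $1/4$. Thus $n^\star(p,q,1/4)\le2n^{\rm cl}$, which completes the proof. ∎
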